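# The Saturation Length of Path-Based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when longer paths stop adding expressive power to path-based graph neural networks. Let $\beta$ be the length of the longest path inside a single block (biconnected component) of a graph $G$. We prove that PATH-WL with path length $6\beta$ already distinguishes $G$ from every graph that it can distinguish from $G$ with unlimited length. This holds for every distance encoding, however large $G$ is, and is optimal up to the constant. Consequently, on a subgraph-closed class a fixed path length attains full expressivity if and only if cycle lengths are bounded. We also show that aggregating all paths is exactly as expressive as aggregating, block by block, the paths that never leave a block. In particular, paths without any distance information find all cut nodes and determine the block-cut tree.

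## 1. Introduction

We study what long paths contribute to the expressivity of graph neural networks (GNNs). Message-passing GNNs are bounded by the color refinement algorithm 1-WL (Xu et al., 2019; Morris et al., 2019). Graziani et al. (2024) go beyond this bound with PATH-WL, which updates the color of a node from all paths of length at most $\ell$ that start there. Its power grows with $\ell$, and its cost grows exponentially with $\ell$. To our knowledge, the only general guarantee that a length gives the full power of the test is the trivial one: $\ell$ exceeds the length of every path in the graph.

Many sparse graphs, such as polymers, consist of small 2-connected pieces joined at cut nodes. Their long paths cross many pieces. This suggests a question that does not seem to have been asked: *what does a path learn by leaving the block in which it starts?* We show that such paths reveal how the graph divides into blocks, that they reveal nothing else, and that a length of six times the longest path in a block is enough.

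**Related work.** Michel et al. (2023) and Graziani et al. (2024) introduced the path-based tests closest to this paper. The latter name as future work the search for graph classes on which short paths are maximally expressive, and for methods that need only some of the paths. Zhang et al. (2023) proposed biconnectivity as a measure of expressivity. They showed that refinement by shortest path distances misses cut nodes, whereas node marking, resistance distances and 3-WL find them. PATH-WL without distances keeps no information on pairs of nodes, so their arguments do not apply. Appendix A discusses further work and the ideas we borrow.

**Main contributions.** We prove that PATH-WL saturates at length $6\beta$, and we characterize the subgraph-closed classes on which a fixed length suffices. We introduce BLOCK-WL, which enumerates only paths inside blocks, and prove it equivalent to PATH-WL with unlimited length. We show that three iterations identify all cut nodes, and that the stable colors determine the block-cut tree of a connected graph together with the order of every block.

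## 2. Preliminaries

**Graph theory.** Graphs are finite, simple and undirected, and may carry node features. A **path** $P=(v_0,\dots,v_k)$ is a sequence of distinct nodes in which consecutive nodes are adjacent. Its length is $|P|=k$. A **cut node** is a node whose removal increases the number of components, and a **bridge** is such an edge. A **block** is a maximal connected subgraph that has at least one edge and no cut node of its own. A **leaf block** contains exactly one cut node of the graph. The **block-cut tree** joins each cut node to the blocks containing it. We write $\beta(G)$ for the greatest length of a path contained in one block of $G$, with $\beta(G)=1$ if $G$ has no edges. If $G$ has an edge, $\beta(G)$ is less than the order of its largest block.

**PATH-WL.** Fix $d\in\{0,1,\dots,\infty\}$ and a node coloring $\chi$. The **word** of a path $(v_0,\dots,v_k)$ is
$$\big((\chi(v_0),\eta_0),\dots,(\chi(v_k),\eta_k)\big),$$
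where $\eta_i=\operatorname{dist}(v_0,v_i)$ if this distance is at most $d$, and $\eta_i=\emptyset$ otherwise. We say that the word has length $k$. For $d=0$ it records only the colors.

**Definition 2.1** (Graziani et al., 2024)**.** Let $1\le\ell\le\infty$. The test $d$-PATH-WL$^\ell$ starts from the node features. In each iteration it replaces the color of a node by an injective hash of the multiset of words of all paths of length at most $\ell$ starting at that node.

We compare two graphs by running a test on their disjoint union until the partition stops changing. Two nodes are **equivalent** if they end with the same color. Two graphs are equivalent if some bijection maps each node to an equivalent node.

**Stable colorings.** A coloring is **$(d,\ell)$-stable** if, for each word of length at most $\ell$, nodes of equal color start equally many paths with that word. A $(0,1)$-stable coloring is called **equitable**. By induction, a $(d,\ell)$-stable coloring that refines the features refines every iterate of $d$-PATH-WL$^\ell$. Hence the test computes the coarsest such coloring.

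## 3. BLOCK-WL: Paths That Stay in a Block

In this section, we define the test against which we measure long paths. For a node $v$ in a block $B$, let $\mathcal P(v,B)$ be the multiset of words of all paths that start at $v$ and lie in $B$.

**Definition 3.1** (BLOCK-WL)**.** The **signature** of $v$ is the multiset
$$\{\!\{\,\mathcal P(v,B)\mid B\text{ is a block containing }v\,\}\!\}.$$
The test $d$-BLOCK-WL starts from the node features and repeatedly hashes the color of each node together with its signature.

A coloring is **block-stable** if nodes of equal color have equal signatures. As above, $d$-BLOCK-WL computes the coarsest block-stable refinement of the features. On forests it is 1-WL, and on 2-connected graphs it is $d$-PATH-WL$^\infty$. In general, neither test obviously bounds the other: BLOCK-WL is given the blocks, while PATH-WL sees many more paths.

**Time complexity.** Blocks can be found in linear time (Tarjan, 1972). On a graph with $n$ nodes and maximum degree $\Delta\ge2$, one iteration of BLOCK-WL processes $O(n\Delta^{\beta})$ paths. For bounded $\Delta$ and $\beta$ this is linear in $n$, even if the graph has exponentially many paths.

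## 4. The Power of Long Paths

In this section, we state our results. Section 4.1 bounds the useful path length, Section 4.2 treats cut nodes, and Section 4.3 compares PATH-WL with BLOCK-WL. Table 1 gives an overview, and Appendix C contains the complete proofs.

### 4.1. Saturation of the Length Hierarchy

**Theorem 4.1** (Saturation)**.** *Let $G$ and $H$ be graphs, let $d$ be arbitrary, and let $\ell\ge6\beta(G)$. A node of $G$ and a node of $H$ are $d$-PATH-WL$^\ell$-equivalent if and only if they are $d$-PATH-WL$^\infty$-equivalent. The same holds for $G$ and $H$ themselves.*

*Proof sketch.* We remove leaf blocks in groups defined by their colors, and use induction. This requires a leaf block whose cut node differs in color from the rest of the block. If there is none, short path counts agree with a rational function whose degree records the depth of a part of $G$ behind a cut node. Two parts of different depths then give a contradiction among the first $6\beta(G)+1$ coefficients. Next, a count of collisions between short paths shows that the colors of the leaf block occur, in both graphs, only in parts attached at a single node. Long paths factor at these nodes. See Appendix C.2. □

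Note that nothing is assumed about $H$, and that the test is not told where the blocks are. The linear dependence on $\beta$ is necessary, by a cycle construction like those of Graziani et al. (2024).

**Proposition 4.2.** *Let $b\ge2$, and let $G$ and $H$ be cycles of lengths $b+1$ and $b+2$ with uniform features, so that $\beta(G)=b$. Their nodes are distinguished by $0$-PATH-WL$^\infty$. They are $0$-PATH-WL$^\ell$-equivalent for $\ell\le b$, and $d$-PATH-WL$^\ell$-equivalent for every $d$ if $\ell\le(b+1)/2$.*

*Proof.* Only $H$ has a path of length $b+1$. In both cycles, each node starts two paths of every length from $1$ to $b$, and paths of length at most $(b+1)/2$ are shortest paths. So the constant coloring is stable in the stated ranges. □

We say that length $\ell$ **suffices** on a graph class if $d$-PATH-WL$^\ell$ and $d$-PATH-WL$^\infty$ define the same equivalence on the nodes of its graphs, for all choices of features.

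**Corollary 4.3.** *Fix $d$ and a graph class closed under taking subgraphs. Some finite length suffices on the class if and only if its cycle lengths are bounded. If all cycles have length at most $\gamma\ge2$, then length $3\gamma^2$ suffices.*

*Proof.* A 2-connected graph with a path of length $p$ has a cycle of length at least $\sqrt{2p}$ (Dirac, 1952). Hence $\beta\le\gamma^2/2$, and Theorem 4.1 applies. If cycle lengths are unbounded, then for every finite $\ell$ the class contains two cycles of different lengths greater than $2\ell$. As in Proposition 4.2, their nodes are equivalent at length $\ell$ but not at unlimited length. □

### 4.2. Finding Cut Nodes

The running example of Graziani et al. (2024, Corollary 4.9) compares two cycles joined by a bridge with two cycles sharing an edge. The first graph has cut nodes and the second has none. We show that PATH-WL distinguishes every pair of graphs that differ in this way.

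**Theorem 4.4.** *For every $d$, including $d=0$, the test $d$-PATH-WL$^\infty$ distinguishes*

1. *every graph with a cut node from every graph without one after two iterations, and*
2. *every cut node from every node that is not a cut node after three iterations.*

*Proof sketch.* After one iteration, each node knows how many paths of each length it starts. After two, a node $u$ can check whether every long path from a node $t$ survives as a continuation of a given kind of path from $u$ to $t$. A rerouting argument shows that this forces $t$ to be a cut node. Every cut node is either certified in this way or is the midpoint of a longest path. The third iteration reports the certificate to $t$. See Appendix C.3. □

*Remark 4.5.* One iteration does not suffice at node level, for any $d$. Join a new node to all nodes of the star $K_{1,3}$, or to all nodes of $K_3\sqcup K_1$. In both graphs the new node starts $4$, $6$ and $6$ paths of lengths $1$, $2$ and $3$, and no longer path, with the same distance labels. It is a cut node only in the second graph.

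Graziani et al. (2024, Theorem 4.8) distinguish almost all connected regular graphs from disconnected ones. One virtual node extends this to all graphs. Let $G^+$ be $G$ together with a new node adjacent to every node of $G$.

**Corollary 4.6.** *If $G$ is connected and $H$ is disconnected, then two iterations of $0$-PATH-WL$^\infty$ distinguish $G^+$ from $H^+$.*

*Proof.* The graph $H^+$ has a cut node and $G^+$ has none. □

### 4.3. Paths Inside Blocks Are Enough

We now answer the question from the introduction.

**Theorem 4.7.** *For every $d$, the tests $d$-PATH-WL$^\infty$ and $d$-BLOCK-WL define the same equivalence on nodes and on graphs.*

*Proof sketch.* We remove leaf blocks as before. The new point is that PATH-WL determines how many leaf blocks with given colors meet at a node, and how large each is. Two longest paths from a node into the same block always collide, while paths into different blocks never do. The number of collisions therefore measures a single block. With this number known, counts of paths inside blocks and counts of all paths determine each other. See Appendix C.4. □

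**Corollary 4.8.** *Let $G$ and $H$ be connected and $0$-PATH-WL$^\ell$-equivalent for some $\ell\ge6\beta(G)$. Then some color-preserving bijection $V(G)\to V(H)$ maps the node sets of the blocks of $G$ onto those of $H$. In particular, the block-cut trees are isomorphic and corresponding blocks have the same order. Moreover, the colors of the ends of an edge determine whether it is a bridge.*

On connected graphs, PATH-WL thus solves all the biconnectivity problems of Zhang et al. (2023) without distances or marked nodes.

**Table 1:** Summary of results. All hold for every $d$.

| Result | Requirement | Reference |
|---|---|---|
| Length $\ell$ is as expressive as unlimited length | $\ell\ge6\beta$ | Thm. 4.1 |
| Length $\ell$ can be less expressive | $\ell\le(\beta+1)/2$ | Prop. 4.2 |
| A fixed length suffices iff cycles are bounded | subgraph-closed class | Cor. 4.3 |
| Cut nodes are identified | $\ell=\infty$, three iterations | Thm. 4.4 |
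| Connectivity is decided | $\ell=\infty$, two iterations, virtual node | Cor. 4.6 |
| PATH-WL is equivalent to BLOCK-WL | $\ell\ge6\beta$ | Thms. 4.1, 4.7 |
| Block-cut tree and block orders are determined | $\ell\ge6\beta$, connected graphs | Cor. 4.8 |

## 5. Conclusion and Future Work

We showed that the useful path length of PATH-WL is governed by the blocks of a graph and does not grow with their number. Paths that cross cut nodes serve only to discover the block decomposition. Once this decomposition is supplied by linear-time preprocessing, they can be dropped at no loss of expressivity.

**Limitations.** Theorems 4.1 and 4.7 compare stable colorings, and shorter paths may need more iterations. Neither theorem saves anything on a 2-connected graph. Our results concern expressivity only, and we report no experiments.

**Future work.** We do not know whether $6\beta$ can be lowered to $\beta+1$, or whether the bound in Corollary 4.3 can be made linear in $\gamma$. We also leave open whether Corollary 4.6 holds without the virtual node. The obvious approach, comparing longest paths, runs into Lovász's conjecture that every connected vertex-transitive graph has a Hamiltonian path (see Ma & Zhao, 2026).

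## References

Bause, F., et al. Maximally expressive GNNs for outerplanar graphs. *Transactions on Machine Learning Research*, 2025.

Chartrand, G., Escuadro, H., and Zhang, P. Detour distance in graphs. *Journal of Combinatorial Mathematics and Combinatorial Computing*, 53:75–94, 2005.

Coste, L., Csikós, M., and Viennot, L. Color refinement distinguishes connected rooted outerplanar graphs. arXiv:2611.18391, 2026.

*Decomposition-adaptive 2-FWL: Efficient graph representation learning via cut vertices and separation pairs.* arXiv:2612.15180, 2026.

Diestel, R. *Graph Theory*. Springer, 5th edition, 2017.

Dimitrov, R., Zhao, Z., Abboud, R., and Ceylan, İ. İ. PlanE: Representation learning over planar graphs. In *Advances in Neural Information Processing Systems*, 2023.

Dirac, G. A. Some theorems on abstract graphs. *Proceedings of the London Mathematical Society*, s3-2:69–81, 1952.

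Gilch, L. A. and Müller, S. Counting self-avoiding walks on free products of graphs. *Discrete Mathematics*, 340, 2017.

Graziani, C., Drucks, T., Jogl, F., Bianchini, M., Scarselli, F., and Gärtner, T. The expressive power of path-based graph neural networks. In *International Conference on Machine Learning*, 2024.

Kiefer, S. and Neuen, D. The power of the Weisfeiler–Leman algorithm to decompose graphs. *SIAM Journal on Discrete Mathematics*, 36(1):252–298, 2022.

Kiefer, S., Ponomarenko, I., and Schweitzer, P. The Weisfeiler–Leman dimension of planar graphs is at most 3. *Journal of the ACM*, 66(6), 2019.

Ma, J. and Zhao, Z. Linear circumference in vertex-transitive graphs. arXiv:2610.02053, 2026.

Michel, G., Nikolentzos, G., Lutzeyer, J. F., and Vazirgiannis, M. Path neural networks: Expressive and accurate graph neural networks. In *International Conference on Machine Learning*, 2023.

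Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI Conference on Artificial Intelligence*, 2019.

Tarjan, R. Depth-first search and linear graph algorithms. *SIAM Journal on Computing*, 1(2):146–160, 1972.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? In *International Conference on Learning Representations*, 2019.

Zhang, B., Luo, S., Wang, L., and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. In *International Conference on Learning Representations*, 2023.

## A. Related Work

**Decompositions and WL.** Kiefer et al. (2019) and Kiefer & Neuen (2022) showed that higher-order WL implicitly decomposes a graph along small separators. We take from them the strategy of removing the leaves of a decomposition. Coste et al. (2026) relate blocks to equitable colorings of rooted outerplanar graphs. In their setting, the root ensures that the top node of a block differs in color from the rest of the block. We have no root, and Lemma C.2 provides the substitute.

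**Decompositions in GNNs.** Dimitrov et al. (2023) and Bause et al. (2025) use blocks to design complete architectures for planar and outerplanar graphs. A recent preprint (arXiv:2612.15180) uses cut nodes and separation pairs to make pair refinement cheaper. BLOCK-WL shares this design idea. What is new is its exact equivalence to the aggregation of all paths, on all graphs.

**Longest paths.** Lemma C.1 is the classical rerouting argument by which two longest paths in a connected graph meet. It also underlies the triangle inequality for the detour distance (Chartrand et al., 2005). Factoring generating functions of self-avoiding walks at cut nodes is standard; see Gilch & Müller (2017).

## B. Additional Preliminaries

Throughout, $X$ is a possibly disconnected graph with a coloring $\chi$. An *$A$-node* is a node of color $A$. The *detour distance* $D(x,y)$ is the greatest length of an $x$–$y$ path.

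**Branches.** A *branch* at $t$ is a component $K$ of $X-t$ that contains a neighbor of $t$. A path from $t$ goes *into* $K$ if it has positive length and its other nodes lie in $K$. We use the following standard facts (Diestel, 2017, Chapter 3).

- **(B1)** Each edge lies in exactly one block. Two edges at $t$ lie in the same block if and only if they lead into the same branch at $t$. Thus $t$ is a cut node if and only if it has at least two branches, or equivalently lies in at least two blocks. A path between two nodes of a block stays in that block.
- **(B2)** If $B$ is a leaf block with cut node $s$, then $B-s$ is a branch at $s$. Every branch at a cut node contains a branch of this form.
- **(B3)** For distinct nodes $x,y,z$ of a block, some $x$–$z$ path in the block passes through $y$.

**Equitable colorings.** An equitable coloring remains equitable on the subgraph induced by any union of color classes. It also has the following properties.

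- **(E1)** If $\chi(x)=\chi(y)$, every walk from $x$ is matched by a walk from $y$ with the same color sequence. Hence components that share a color have the same set of colors, and the distance from a node to a color class depends only on the color of the node.
- **(E2)** If two components have the same positive number of nodes of one color, they have the same number of nodes of every color.

The first follows by choosing the walk one step at a time. The second follows by double counting the edges between adjacent color classes in a component.

## C. Proofs

### C.1. Rerouting

**Lemma C.1.** *Let $K$ be a branch at $t$.*

1. *Let $P$ and $Q$ be paths from $t$ into $K$ that end at $x$ and $y$ and share only $t$. There are paths $P'$ and $Q'$ from $t$ into $K$, ending at $x$ and $y$, that both meet $P-t$ and satisfy $|P'|+|Q'|>|P|+|Q|$.*
2. *Any two longest paths from $t$ into $K$ share a node of $K$.*
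3. *For $x,y\in K$, we have $D(x,y)<D(x,t)+D(t,y)$.*

*Proof.* (1) Let $R$ be a shortest path in $K$ from $P-t$ to $Q-t$, with ends $p\in P$ and $q\in Q$. Let $P'$ follow $Q$ to $q$, then $R$ to $p$, then $P$ to $x$. Let $Q'$ follow $P$ to $p$, then $R$ to $q$, then $Q$ to $y$. Both contain $p$, and their lengths sum to $|P|+|Q|+2|R|$.

(2) Otherwise (1) gives a longer path.

(3) Let $L$ be a longest $x$–$y$ path. If $t\in L$, split $L$ at $t$ and apply (1). If not, take a shortest path $R$ from $t$ to $L$ and continue it along $L$ to $x$ and to $y$. The two resulting paths have total length $|L|+2|R|$. □

### C.2. Saturation of the Length Hierarchy

The first lemma is the central step.

**Lemma C.2.** *Let $G$ be a connected graph with a cut node, let $\beta(G)\le b$, and let $\chi$ be a $(0,6b)$-stable coloring of $G$. Then $G$ has a leaf block $B$ whose cut node differs in color from all other nodes of $B$.*

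*Proof.* Suppose not.

*Step 1: every branch at a cut node contains every color of $G$.* By (B2), it suffices to consider $B-s$ for a leaf block $B$ with cut node $s$. By assumption, some $u\in B-s$ has color $\chi(s)$. Let $Z$ be another color. A shortest path from the class $\chi(s)$ to the class $Z$ has color $\chi(s)$ only at its first node. By (E1), there is a walk from $u$ with the same colors. It avoids $s$, so it ends at a $Z$-node of $B-s$.

*Step 2: a congruence for each branch.* For colors $A$ and $Z$, let
$$F_{AZ}(z)=\sum_{k=0}^{6b}f_kz^k,$$
where $f_k$ counts the paths of length $k$ from a fixed $A$-node to $Z$-nodes. By stability, the choice of the $A$-node does not matter. All congruences below are modulo $z^{6b+1}$.

Let $K$ be a branch at a cut node $t$ of color $A$, and let $u\in K$ be an $A$-node. Define the following generating polynomials, where $z$ marks length:

- $M$ counts the $u$–$t$ paths.
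- $I_x$, for $x\in\{t,u\}$, counts the paths inside $K\cup\{t\}$ from $x$ to $Z$-nodes.
- $O$ counts the paths of positive length from $t$ to $Z$-nodes that avoid $K$.

A path from $u$ that leaves $K\cup\{t\}$ does so at $t$ and cannot return. Therefore
$$F_{AZ}\equiv I_t+O\qquad\text{and}\qquad F_{AZ}\equiv I_u+MO.$$
Eliminating $O$ gives
$$(1-M)F_{AZ}\equiv N,\qquad\text{where }N:=I_u-MI_t.\tag{1}$$
Let $h_Z(t,K)$ be the maximum of $D(t,y)$ over the $Z$-nodes $y\in K$. By Step 1 it is defined, and it is at least $1$. We have $\deg M=D(u,t)\ge1$ and $\deg I_t=h_Z(t,K)$. Every path counted by $I_u$ is shorter than $D(u,t)+h_Z(t,K)$. This is clear if it ends at $t$, and follows from Lemma C.1(3) otherwise. So the leading term of $MI_t$ does not cancel, and
$$\deg(1-M)=D(u,t),\qquad\deg N=D(u,t)+h_Z(t,K).\tag{2}$$

*Step 3: choosing two branches.* Fix a leaf block $B_0$ with cut node $s_0$, and put $C=\chi(s_0)$. Call $h_C(t,K)$ the *height* of a branch $K$ at a cut node $t$.

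Some branch at $s_0$ has height greater than $b$. Otherwise, let $Q$ be a longest path from $s_0$ to a $C$-node, so that $1\le|Q|\le b$. A branch at $s_0$ not used by $Q$ contains a $C$-node $y$, which is joined to $s_0$ by a path of length at most $b$. Appending $Q$ gives a path from $y$ to a $C$-node whose length exceeds $|Q|$ and is at most $2b$. By stability, $s_0$ also starts such a path, contrary to the choice of $Q$.

Among all branches at cut nodes with height greater than $b$, choose one with the fewest nodes, say $K$ at $t$. Put $A=\chi(t)$ and $h'=h_C(t,K)$. We claim that
$$b<h'\le2b.$$
Consider a path from $t$ to a $C$-node of $K$. It runs for at most $b$ edges in the block of its first edge. If it leaves that block at a node $s$, the rest goes into a branch at the cut node $s$. By (B1), this branch avoids $t$, so it is contained in $K-s$. By minimality its height is at most $b$, which proves the claim.

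By (B2), $K$ contains $B_1-s_1$ for a leaf block $B_1$ with cut node $s_1$, possibly $s_1=t$. Any $t$–$s_1$ path extends to a $C$-node of $B_1-s_1$, so $D(t,s_1)\le h'$. Choose an $A$-node $u'\in B_1-s_1$. Every $t$–$u'$ path contains $s_1$, and hence
$$\mu':=D(u',t)\le h'+b\le3b.$$

*Step 4: comparing degrees.* Apply Step 2 to the branch $K$ at $t$, the node $u'$ and the target color $C$. By (1) and (2),
$$(1-M')F_{AC}\equiv N',\qquad\deg(1-M')=\mu',\qquad\deg N'=\mu'+h'.$$
Apply it also to the branch $B_0-s_0$ at $s_0$, any $C$-node in that branch, and the target color $A$. This gives
$$(1-M)F_{CA}\equiv N,\qquad\deg(1-M)=\mu,\qquad\deg N=\mu+h,$$
where $\mu,h\le b$ because the relevant paths lie in $B_0$.

Let $n_A$ and $n_C$ be the sizes of the two color classes. Reversing paths shows that $n_AF_{AC}=n_CF_{CA}$. Multiplying by $(1-M)(1-M')$ yields
$$n_A(1-M)N'\equiv n_C(1-M')N\pmod{z^{6b+1}}.$$
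The left side has degree $\mu+\mu'+h'\le b+3b+2b=6b$. The right side has degree $\mu+\mu'+h$, which is smaller because $h\le b<h'$. So the two sides are not congruent, a contradiction. □

We next describe the parts of the graph that the induction removes.

**Definition C.3.** Let $S$ be a nonempty set of colors occurring in $X$, let $C\notin S$ be a color, and let $W$ be the set of nodes with colors in $S$. The components of $X[W]$ are called *pieces*. The pair $(C,S)$ is *pendant* if every piece $K$ contains all colors of $S$ and has exactly one outside neighbor $t_K$, which is a $C$-node.

An *exit* is a path of positive length whose last node has color $C$ and whose other nodes lie in $W$. A path is *local* if all its colors lie in $S\cup\{C\}$ and it has at most one $C$-node. Both properties can be read from the word of the path.

**Lemma C.4.** *Let $\chi$ be $(0,2b+1)$-stable on $X$. Let $B$ be a leaf block with cut node $s$ in which all paths have length at most $b$. Put $C=\chi(s)$ and $S=\chi(B-s)$, and suppose that $C\notin S$. Then $(C,S)$ is pendant, and all local paths have length at most $2b$.*

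*Proof.* The set $K_0=B-s$ is a piece. Every $x\in W$ has the color of some $x_0\in K_0$. By equitability and (E1), every piece contains all colors of $S$ and has an outside neighbor, and all its outside neighbors are $C$-nodes.

No path of length $b+1$ from $x_0$ has its first $b+1$ nodes in $W$, since it would lie in $B$. By stability, the same holds for $x$. So all exits and all paths in $X[W]$ have length at most $b$. This gives the bound on local paths.

An *excursion* is a path that starts at a $C$-node, steps into $W$, and continues as an exit. It has length at most $b+1$, so all $C$-nodes start the same number $e$ of excursions. Let $a(x)$ count the exits from $x$, and let $a'(x)$ count the paths from $x$ that consist of an exit followed by an excursion. Both numbers depend only on $\chi(x)$. We have
$$a'(x)\le e\,a(x),$$
with equality if and only if every exit from $x$, followed by any excursion from its end, is a path.

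Equality holds for $x_0$. Indeed, its exits end at $s$, and an excursion from $s$ cannot enter $K_0$ because it could not leave again. Hence equality holds for every $x\in W$.

Now take an exit from $x$ whose last two nodes are $y$ and $t$. If the piece of $x$ had a second outside neighbor $t'$, there would be an excursion $(t,y,\dots,t')$ through that piece. It would meet the exit at $y$, contradicting equality. □

If $(C,S)$ is pendant, no path between two nodes outside $W$ can enter $W$. Deleting $W$ therefore preserves distances between the remaining nodes, and leaves each component of $X$ nonempty and connected.

**Lemma C.5.** *Let $(C,S)$ be pendant.*

1. *If $\chi$ is $(d,\ell)$-stable on $X$, it is $(d,\ell)$-stable on $X-W$.*
2. *Suppose that $\chi$ is $(d,\infty)$-stable on $X-W$, and that nodes of equal color have the same multiset of words of local paths. Then $\chi$ is $(d,\infty)$-stable on $X$.*

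*Proof.* (1) The paths of $X-W$ are the paths of $X$ with no color in $S$, and their words are unchanged.

(2) Let $P$ be a path of positive length from $x$ that is not local. Its nodes outside $W$ form a subpath $P_2$, from $y$ to $y'$ say. We have $y\ne y'$, since otherwise $P$ would be local or have length zero. Thus $P=P_1P_2P_3$, where $P_1$ has length zero or is an exit, and $P_3$ has length zero or is a reversed exit.

Conversely, any three such paths with matching ends form a path, because pieces attached to $y$ and to $y'$ are different. Moreover,
$$\operatorname{dist}(x,v)=\begin{cases}\operatorname{dist}(x,y)+\operatorname{dist}(y,v)&\text{for }v\in P_2,\\ \operatorname{dist}(x,y')+\operatorname{dist}(y',v)&\text{for }v\in P_3.\end{cases}$$
A sum truncated at $d$ is determined by its summands truncated at $d$. So the words of $P_1$, $P_2$ and $P_3$ determine the word of $P$.

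The paths $P_1$ and $P_3$ are local or have length zero, and $P_2$ lies in $X-W$. By assumption, the number of choices for each part with a prescribed word depends only on the color of its first node. Multiplying these numbers and summing over triples of words proves the claim. □

*Proof of Theorem 4.1.* Put $b=\beta(G)$, and call a component $Y$ *small* if $\beta(Y)\le b$. We prove the following by induction on the number of nodes.

> If $\chi$ is $(d,6b)$-stable on $X$ and every component of $X$ shares a color with a small component, then $\chi$ is $(d,\infty)$-stable.

Suppose first that no small component has a cut node. Then no small component has a path of length $b+1$. By (E1), every color occurs in a small component. By stability, $X$ has no path of length $b+1$, and we are done.

Otherwise, apply Lemma C.2 to a small component with a cut node, and then Lemma C.4 to $X$. We obtain a pendant pair whose local paths have length at most $2b$. By Lemma C.5(1), $\chi$ is $(d,6b)$-stable on $X-W$. Deleting $W$ keeps small components small, and components with equal color sets still have equal color sets. By induction, $\chi$ is $(d,\infty)$-stable on $X-W$. Lemma C.5(2) completes the induction.

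Now let $u\in G$ and $v\in H$ be $d$-PATH-WL$^\ell$-equivalent. Apply the claim to the disjoint union of their components, with the final coloring of that test. This coloring is $(d,\infty)$-stable and refines the features, so $u$ and $v$ are $d$-PATH-WL$^\infty$-equivalent. The converse holds because $(d,\infty)$-stable colorings are $(d,\ell)$-stable. The statement for graphs follows from the statement for nodes. □

### C.3. Finding Cut Nodes

*Proof of Theorem 4.4.* Distance labels only refine the colors at each iteration, so let $d=0$. Let $\chi_i$ be the coloring after $i$ iterations. The color $\chi_1(v)$ determines the number $p_k(v)$ of paths of length $k$ from $v$, and hence the greatest length $\lambda(v)$ of such a path. We give two ways of recognizing a cut node.

Call $t$ *central* if $\lambda(t)>0$ and the component of $t$ contains a path of length $2\lambda(t)$. This is determined by $\chi_2(t)$, which records the values of $\lambda$ on the component.

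Let $w$ be a word of length $m\ge1$ in the colors of $\chi_1$. Write $p_k(w)$ and $\lambda(w)$ for the values given by its last color. Let $e_k(u,w)$ count the paths of length $m+k$ from $u$ whose first $m$ steps have word $w$. Call $w$ a *certificate* for $u$ if $e_0(u,w)>0$, $m<\lambda(w)$, and
$$e_k(u,w)=e_0(u,w)\,p_k(w)\quad\text{for all }k>m.\tag{3}$$
The certificates for $u$ are determined by $\chi_2(u)$. The right side of (3) counts all pairs of a path with word $w$ from $u$ and a path of length $k$ from its end. So (3) says that every such pair concatenates to a path.

*Claim. A node $t$ is a cut node if and only if it is central, or it is the end of a path from some node $u$ whose word is a certificate for $u$.*

Suppose that $t$ is central, and let $L$ be a path of length $2\lambda(t)$ in its component. Then $t$ is the midpoint of $L$. Otherwise, a shortest path from $t$ to $L$, followed by the longer part of $L$, would have length greater than $\lambda(t)$. The two halves of $L$ are longest paths from $t$ and share only $t$. By Lemma C.1(2) they go into different branches, so $t$ is a cut node.

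Suppose that a path $P$ of length $m$ from $u$ to $t$ has a certificate for $u$ as its word. By (3), every path from $t$ of length greater than $m$ avoids $P-t$. In particular, a longest path $Q$ from $t$ does. If $t$ had only one branch, Lemma C.1(1) would apply to $Q$ and the reversal of $P$. It would give a path from $t$ that meets $P-t$ and has length greater than $(m+\lambda(t))/2>m$. This is a contradiction, so $t$ is a cut node.

Conversely, let $t$ be a cut node. Choose a branch $K$ at $t$ for which the greatest length $m$ of a path from $t$ into $K$ is least. If $m=\lambda(t)$, two branches contain longest paths from $t$, and $t$ is central. Assume that $m<\lambda(t)$. A longest path from $t$ then avoids $K$, so $\lambda(x)>\lambda(t)$ for all $x\in K$.

Let $P$ be a path of length $m$ from a node $u\in K$ to $t$, and let $w$ be its word. On any path from $u$ with word $w$, the first $m$ nodes have $\lambda>\lambda(t)$. They differ from $t$ and thus lie in $K$. The last node has $\lambda=\lambda(t)$, so it lies outside $K$ and must be $t$. Paths from $t$ of length greater than $m$ avoid $K$, so (3) holds. This proves the claim.

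By the claim, a graph has a cut node if and only if some node is central or has a certificate. This proves (1). For (2), the color $\chi_3(t)$ records the $\chi_2$-colors along all paths from $t$. It therefore determines whether the reversal of one of these paths has a certificate for its first node as its word. □

In particular, under a $(0,\infty)$-stable coloring, two nodes of equal color are either both cut nodes or neither is.

### C.4. Paths Inside Blocks Are Enough

Call a pendant pair *uniform* if $K\cup\{t_K\}$ induces a block $B_K$ for every piece $K$, and all pieces have the same number of nodes of each color. We write $n_Z(K)$ for the number of $Z$-nodes in $K$. Note that block-stable colorings are equitable, because each edge lies in exactly one block.

**Lemma C.6.** *If $X$ has a cut node and $\chi$ is $(d,\infty)$-stable or block-stable, then there is a uniform pendant pair.*

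*Proof.* *The $(d,\infty)$-stable case.* Lemmas C.2 and C.4, with $b=\beta(X)$, give a pendant pair with $S=\chi(B-s)$ for a leaf block $B$ with cut node $s$. No node of $B-s$ is a cut node, so by Theorem 4.4 no node of $W$ is. For a piece $K$, the graph induced by $K\cup\{t_K\}$ then has no cut node: deleting $t_K$ leaves $K$, and a cut node in $K$ would also be a cut node of $X$. Since $t_K$ is the only outside neighbor of $K$, this graph is a block.

Let $m$ be the greatest length of an exit, and let $Z$ be the color of a node that starts an exit of length $m$. Call the exits of length $m$ from $Z$-nodes *long*. Every $Z$-node starts the same number $a>0$ of long exits, and every $C$-node starts the same number $T$ of reversed long exits. Of those starting at $t_K$, exactly $a\,n_Z(K)$ go into $K$.

From a $Z$-node of $K$, count the paths that consist of a long exit followed by a reversed long exit. If the second part goes into $K$, it collides with the first by Lemma C.1(2). If it goes into another piece, it does not. The count is therefore
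$$a\,\big(T-a\,n_Z(K)\big).$$
By stability, $n_Z(K)$ is independent of $K$. Now (E2), applied to $X[W]$, shows that the pair is uniform.

*The block-stable case.* Let $B$ be any leaf block with cut node $s$, and put $C=\chi(s)$ and $S=\chi(B-s)$. The signature of a node determines how many blocks contain it, so $C\notin S$. Each $x\in W$ lies in exactly one block $B'$, and $\mathcal P(x,B')=\mathcal P(x_0,B)$ for some $x_0\in B-s$.

Hence $B'$ has color set $S\cup\{C\}$, and no path from $x$ in $B'$ contains two $C$-nodes. By (B3), $B'$ has exactly one $C$-node $t$. The set $B'-t$ is connected and its nodes lie in no other block. It is thus a piece whose only outside neighbor is $t$. So the pair is pendant, and each piece forms a block with its outside neighbor.

Let $Z$ be the color of a neighbor of $s$ in $B$. By equitability, every $Z$-node of a piece $K$ is adjacent to $t_K$. It therefore starts exactly $n_Z(K)-1$ paths in $B_K$ with color sequence $(Z,C,Z)$. So $n_Z(K)$ is independent of $K$, and (E2) again gives uniformity. □

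**Lemma C.7.** *Let $\chi$ be $(d,\infty)$-stable or block-stable, and let $(C,S)$ be a uniform pendant pair. Then:*

1. *every $C$-node is adjacent to the same number $r$ of pieces;*
2. *$\mathcal P(t_K,B_K)$ is the same for all pieces $K$;*
3. *for $x$ in a piece $K$, the multiset $\mathcal P(x,B_K)$ depends only on $\chi(x)$;*
4. *nodes of equal color have the same multiset of words of local paths.*

*Proof.* (1) Choose $Z\in S$ such that $Z$-nodes have a neighbor of color $C$. Each piece $K$ gives $t_K$ exactly $n_Z(K)$ neighbors of color $Z$. The claim follows from uniformity and equitability.

(2) Exits from $x\in K$ lie in $B_K$. Under either hypothesis, the multiset of their words therefore depends only on $\chi(x)$. The number of paths from $t_K$ into $K$ with a given color sequence ending in $Z$ equals $n_Z(K)$ times the number of exits from a $Z$-node with the reversed sequence. This is independent of $K$. For $y\in K$, the distance from $t_K$ to $y$ is the distance from $y$ to the class $C$. By (E1), the colors thus determine the distance labels as well.

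(3) and (4). The local paths from a $C$-node are the path of length zero and the paths into its $r$ pieces. So (4) holds for $C$-nodes, and it is vacuous for colors outside $S\cup\{C\}$.

The local paths from $x\in K$ are of two kinds. The first kind lie in $B_K$. The second kind consist of an arbitrary exit followed by an arbitrary path into one of the other $r-1$ pieces at $t_K$. Distances add at $t_K$, so by (1) and (2) the multiset of words of the second kind depends only on $\chi(x)$. Hence (3) is equivalent to (4). Block-stability gives (3), and $(d,\infty)$-stability gives (4). □

*Proof of Theorem 4.7.* It suffices to show that a coloring of $X$ is $(d,\infty)$-stable if and only if it is block-stable. We use induction on the number of nodes. If $X$ has no cut node, each component is a block or an isolated node, and the two conditions coincide.

Otherwise, assume that $\chi$ satisfies one of the conditions, and take a uniform pendant pair from Lemma C.6. By Lemmas C.5 and C.7(4), $\chi$ is $(d,\infty)$-stable on $X$ if and only if it is so on $X-W$.

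The blocks of $X-W$ are those of $X$ other than the $B_K$. By Lemma C.7, deleting $W$ removes $r$ copies of one fixed multiset from the signature of every $C$-node. The signatures of the other remaining nodes do not change, and those of nodes in $W$ depend only on their colors. So $\chi$ is block-stable on $X$ if and only if it is so on $X-W$. The induction hypothesis finishes the proof. □

*Proof of Corollary 4.8.* By Theorem 4.1, the final coloring of $X=G\sqcup H$ is $(0,\infty)$-stable. Each color occurs equally often in $G$ and $H$. We prove both statements for every such coloring of two connected graphs, by induction on the number of nodes.

If $X$ has no cut node, any color-preserving bijection works. In this case an edge is a bridge exactly when its ends have degree one, which their colors determine.

Otherwise, take a uniform pendant pair from Lemma C.6. The graphs $G-W$ and $H-W$ are connected and have the same color counts, and the coloring remains stable by Lemma C.5(1). Induction gives a bijection $\varphi$ between them. For each $C$-node $t$ of $G$, match the $r$ pieces at $t$ with the $r$ pieces at $\varphi(t)$. By uniformity, $\varphi$ extends to these pieces by color-preserving bijections, and the extension maps blocks onto blocks.

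Finally, an edge with an end in $W$ is a bridge exactly when the pieces are single nodes. Any other edge is a bridge of $X$ exactly when it is a bridge of $X-W$, and the induction hypothesis applies. □
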